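\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Condition}{Condition}
\newtheorem{Example}{Example}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\med}{\operatorname{median}}

\title{A short proof of asymptotic FDP control with estimated empirical null distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dependence among many test statistics can move the empirical distribution of the null statistics far from the theoretical null. The eFDP method of Zheng, Li, Jiang and Yu estimates this empirical distribution nonparametrically, and their main theorem states that it controls the false discovery proportion (FDP) asymptotically. We give a short, self-contained proof of that theorem and of the consistency result behind it. An entropy identity shows that the fitted mixture is close to the data. A monotonicity argument then shows that the estimated component distribution functions converge uniformly, and FDP control follows from the continuous mapping theorem. The proof needs neither the logarithmic rate nor the Lipschitz assumption of the original, and it identifies the limit of the FDP. It also allows a rule for labelling the two mixture components, without which the identifiability condition cannot be met.
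\end{abstract}

\noindent\textbf{Keywords:} Binomial likelihood, Empirical null distribution, False discovery proportion, Uniform consistency

\section{Introduction}

When thousands of hypotheses are tested at once, a common measure of error is the false discovery proportion (FDP), the fraction of the rejected hypotheses that are true nulls. \citet{BH} showed how to control its expectation for independent tests. \citet{BY} extended the guarantee to positive regression dependence, and \citet{STS} obtained asymptotic guarantees under weak dependence.

Strong dependence is harder to handle, because the null statistics in a single data set need not resemble their marginal distribution \citep{Efron07}. One response is to model the dependence, for instance by a hidden Markov chain \citep{SunCai} or by principal factors \citep{FHG}. Another is to estimate the realized null distribution. For this purpose \citet{Efron04} fitted a normal density, and \citet{KKP} used a Gaussian--Hermite expansion.

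\citet{ZLJY} take the second route with no parametric model. Their eFDP method starts from $K\ge3$ statistics per hypothesis and fits a mixture of two product distributions. The fit maximizes a binomial likelihood, a device of \citet{Qin} that \citet{YQL} developed for independent multivariate mixture data. The fitted null component turns the statistics into $K$ empirical $p$-values, whose median is thresholded as in \citet{ZFY}. The main theorem of \citet[Theorem~3]{ZLJY} states that the resulting FDP is at most $\alpha+o(1)$ almost surely, where $\alpha$ is the nominal level.

The only proof we know of is in their supplementary material, and it uses seven lemmas. It first bounds a Hellinger distance. The remainder term contains logarithms of probabilities that may be polynomially small in the number $p$ of tests, which leads to a rate $o(1/\log p)$ in the dependence condition. Helly's theorem then gives $L_2$ consistency of the component cumulative distribution functions (c.d.f.s). Finally, the distribution of the medians is expanded over subsets of coordinates, and the poorly estimated $p$-values are counted and set aside. This last stage is carried out once for the nulls and once for the alternatives.

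Two observations remove most of this work. First, the estimator minimizes an average Kullback--Leibler divergence between laws on $\{0,1\}^K$. At the true parameter this divergence is bounded by differences of entropies, and entropy is continuous on the closed simplex. Small probabilities therefore need no separate treatment, such as the lower bounds of \citet{ZLJY} or the trimming that \citet{TLL} use in a related model. Second, a monotone function with values in $[0,1]$ that agrees $F$-almost everywhere with a continuous c.d.f.\ $F$ agrees with it everywhere. This makes the estimators \emph{uniformly} consistent. All the estimated $p$-values are then accurate simultaneously, and the last stage reduces to the continuous mapping theorem.

From \citet{ZLJY} we keep the comparison of the likelihood at the estimator and at the truth, the partition into $2^K$ orthants, and the use of Helly's theorem. Pairing a likelihood inequality with Helly's theorem is a classical way to prove consistency; see \citet{GW}. The entropy identity is the formula for total correlation of \citet{Watanabe}, and the final thresholding argument goes back to \citet{STS}. Apart from five textbook facts listed in Appendix~\ref{sec-notation}, every step in the proofs of the two theorems is given here.

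Section~\ref{sec-est} describes the estimator and states its uniform consistency. Section~\ref{sec-fdp} states the FDP theorem, and Section~\ref{sec-disc} contains a brief discussion. The proofs are in the Appendix.

\section{Estimation of the Empirical Distributions}\label{sec-est}

\subsection{Working model}

Fix $K\ge3$, and let $Z_i=(Z_{i,1},\ldots,Z_{i,K})^T$ be the statistic for the $i$th hypothesis, $i=1,\ldots,p$. The statistics may depend on $p$. As in \citet{ZLJY}, there are no ties within any coordinate. The indices are split into a null set $\HH_0$ and an alternative set $\HH_1$, of sizes $p_0$ and $p_1$. Let $\FF$ be the empirical c.d.f.\ of all the $Z_i$, and let $\FF_m$ be that of $\{Z_i:i\in\HH_m\}$. We write $F^{(k)}$ for the $k$th marginal of a c.d.f.\ $F$ on $\RR^K$, and put $\FF_{m,k}=\FF_m^{(k)}$. Throughout, $m\in\{0,1\}$ and $k\in\{1,\ldots,K\}$.

A parameter $\theta\in\Theta$ consists of a weight $\lambda_0\in(0,1)$ and $2K$ univariate c.d.f.s $F_{m,k}$. With $\lambda_1=1-\lambda_0$, it defines the mixture
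\[
F_\theta(z)=\sum_{m=0}^1\lambda_m\prod_{k=1}^KF_{m,k}(z_k).
\]
The target of estimation is the parameter $\theta_0$ with weight $p_0/p$ and c.d.f.s $\FF_{m,k}$. Convergence in $\Theta$ means convergence of the weight and weak convergence of each c.d.f.

\subsection{Binomial likelihood estimator}

With $I_{i,j,k}=I(Z_{i,k}\le Z_{j,k})$, the binomial log-likelihood is
\[
\ell(\theta)=\sum_{j=1}^p\sum_{i=1}^p\log\left[\sum_{m=0}^1\lambda_m\prod_{k=1}^K
F_{m,k}(Z_{j,k})^{I_{i,j,k}}\{1-F_{m,k}(Z_{j,k})\}^{1-I_{i,j,k}}\right].
\]
Let $\theta^\dagger$ denote $\theta$ with the labels $0$ and $1$ exchanged. Since $\ell(\theta^\dagger)=\ell(\theta)$, the likelihood does not say which component is the null. A \emph{labelling rule} is a closed subset $\Theta_L$ of $\Theta$ that contains at least one of $\theta$ and $\theta^\dagger$ for every $\theta\in\Theta$. The rule $\Theta_L=\{\theta:\lambda_0\ge1/2\}$ calls the larger component the null. The choice $\Theta_L=\Theta$ imposes nothing, and is the setting of \citet{ZLJY}.

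Let $\widehat\theta$ be a maximizer of $\ell$ over $\Theta$, relabelled if necessary so that it lies in $\Theta_L$. Denote its weight by $\widehat\lambda_0$ and its c.d.f.s by $\widehat F_{m,k}$. We use only the two properties
\begin{equation}\label{eq-est}
\widehat\theta\in\Theta_L\qquad\text{and}\qquad \ell(\widehat\theta)\ge\ell(\theta_0).
\end{equation}

\subsection{Asymptotic properties}

The following conditions concern the limit $p\to\infty$.

\begin{Condition}\label{C1}
$\delta_p:=\max_m\sup_{z\in\RR^K}\bigl|\FF_m(z)-\prod_k\FF_{m,k}(z_k)\bigr|\to0$ a.s.
\end{Condition}

\begin{Condition}\label{C2}
For some possibly random c.d.f.s $F_0^*$ and $F_1^*$ on $\RR^K$, we have $\sup_z|\FF_m(z)-F_m^*(z)|\to0$ a.s.\ for $m=0,1$.
\end{Condition}

\begin{Condition}\label{C3}
$p_0/p\to\lambda_0^*\in(0,1)$.
\end{Condition}

Put $\lambda_1^*=1-\lambda_0^*$ and $F^*=\lambda_0^*F_0^*+\lambda_1^*F_1^*$. Let $F_{m,k}^*$ be the $k$th marginal of $F_m^*$, and let $\theta^*$ have weight $\lambda_0^*$ and c.d.f.s $F_{m,k}^*$. Conditions~\ref{C1}--\ref{C3} imply that, almost surely,
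\begin{equation}\label{eq-limit}
F_m^*(z)=\prod_{k=1}^KF_{m,k}^*(z_k),\qquad\text{and each $F_{m,k}^*$ is continuous.}
\end{equation}
The product form is the limit of Condition~\ref{C1}. Continuity holds because $F_{m,k}^*$ is the uniform limit of $\FF_{m,k}$, whose jumps have size $1/p_m\to0$. In particular, $F^*=F_{\theta^*}$.

\begin{Condition}\label{C4}
Almost surely, every $\theta\in\Theta_L$ such that $F_\theta=F^*$ holds $F^*$-a.e.\ has $\lambda_0=\lambda_0^*$, and satisfies $F_{m,k}=F_{m,k}^*$, $F_{m,k}^*$-a.e., for all $m$ and $k$.
\end{Condition}

\begin{Remark}\label{rem-cond}
Conditions~\ref{C2} and~\ref{C3} are those of \citet{ZLJY}. Their Condition~1 is the stronger requirement $\delta_p=o(1/\log p)$. Their Condition~4 asks that any two parameters in $\Theta$ whose mixtures agree $F^*$-a.e.\ have the same weight and, almost everywhere, the same c.d.f.s. Taking one of the two to be $\theta^*$ gives our Condition~\ref{C4} with $\Theta_L=\Theta$. Their hypotheses therefore imply ours.

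Read literally, their Condition~4 can never hold, since $\theta$ and $\theta^\dagger$ have the same mixture and, when $\lambda_0\ne1/2$, different weights. Our proofs make no use of this. They work for every labelling rule, and the next example shows that Condition~\ref{C4} is then a mild requirement.
\end{Remark}

\begin{Example}\label{ex-id}
Assume Conditions~\ref{C1}--\ref{C3} with $\lambda_0^*>1/2$. Suppose that, almost surely, $F^*$ has support $\RR^K$ and $F_{0,k}^*\ne F_{1,k}^*$ for at least three values of $k$. Then Condition~\ref{C4} holds for $\Theta_L=\{\theta:\lambda_0\ge1/2\}$. This is a version of the identifiability theorems of \citet{HZ} and \citet{AMR}.
\end{Example}

\begin{theorem}\label{thm-cons}
Under Conditions~\ref{C1}--\ref{C4}, the following hold almost surely.
\begin{enumerate}[(a)]
\item $\widehat\lambda_0-p_0/p\to0$.
\item $\sup_{t\in\RR}|\widehat F_{m,k}(t)-\FF_{m,k}(t)|\to0$ for all $m$ and $k$.
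\end{enumerate}
\end{theorem}

\begin{Remark}
Part (b) gives $\int(\widehat F_{m_1,k}-\FF_{m_1,k})^2\,d\FF_{m_2,k}\to0$ for all $m_1,m_2\in\{0,1\}$. Hence Theorem~\ref{thm-cons} contains Theorem~2 of \citet{ZLJY}.
\end{Remark}

\section{FDP Control}\label{sec-fdp}

The eFDP method assigns to the $i$th hypothesis the score
\[
\widehat M_i=\med\{\widehat F_{0,1}(Z_{i,1}),\ldots,\widehat F_{0,K}(Z_{i,K})\}.
\]
For even $K$, the median may be either the lower of the two middle values or their average, provided that one convention is used throughout. Let $M$ be the c.d.f.\ of the median of $K$ independent uniform variables on $(0,1)$; it is continuous. Put
\[
R(t)=\sum_{i=1}^pI(\widehat M_i\le t),\qquad V(t)=\sum_{i\in\HH_0}I(\widehat M_i\le t),
\]
and
\[
\FDP(t)=\frac{V(t)}{\max\{R(t),1\}},\qquad
\widehat\FDP(t)=\frac{p\,\widehat\lambda_0M(t)}{\max\{R(t),1\}}.
\]
At level $\alpha\in(0,1)$, the method rejects the hypotheses with $\widehat M_i\le t_\alpha$, where
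\[
t_\alpha=\sup\{t\in[0,1]:\widehat\FDP(t)\le\alpha\}.
\]
One more condition ensures that the alternatives can be detected.

\begin{Condition}\label{C5}
The following hold almost surely. For each $k$, the function
\[
G_k(t)=\frac1{p_1}\sum_{i\in\HH_1}I\{\FF_{0,k}(Z_{i,k})\le t\}
\]
converges uniformly on $[0,1]$ to a continuous function $G_k^*$. Let $G^*$ be the c.d.f.\ of the median of independent $[0,1]$-valued variables with c.d.f.s $G_1^*,\ldots,G_K^*$. For some $s\in(0,1]$,
\begin{equation}\label{eq-signal}
(1-\alpha)\lambda_0^*M(s)<\alpha\lambda_1^*G^*(s).
\end{equation}
\end{Condition}

\begin{Remark}\label{rem-even}
This is Condition~5 of \citet{ZLJY}, with Lipschitz continuity weakened to continuity. They write $G^*$ explicitly as
\begin{equation}\label{eq-G}
\sum_{S\subset\{1,\ldots,K\}:\ |S|\ge\lceil K/2\rceil}\ \prod_{k\in S}G_k^*(t)\prod_{k\notin S}\{1-G_k^*(t)\}.
\end{equation}
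This equals our $G^*(t)$ for odd $K$, the case their proof treats in detail, and for even $K$ with the lower median. If the two middle values are averaged, then \eqref{eq-G} is no longer the c.d.f.\ of the median, and the next example shows that it cannot be used in place of $G^*$.
\end{Remark}

\begin{Example}\label{ex-even}
Let $K=30$, $\alpha<1/2$ and $\Theta_L=\{\theta:\lambda_0\ge1/2\}$, and use the averaged median. There are statistics satisfying Conditions~\ref{C1}--\ref{C4}, and Condition~\ref{C5} with \eqref{eq-G} in place of $G^*$, for which almost surely $\FDP(t_\alpha)\ge1/2$ for all large $p$. They can be chosen with $\delta_p=O(p^{-2/5})$ and with each $G_k^*$ Lipschitz.
\end{Example}

We can now state the main theorem. By Remarks~\ref{rem-cond} and~\ref{rem-even}, it contains Theorem~3 of \citet{ZLJY}.

\begin{theorem}\label{thm-fdp}
Let $\alpha\in(0,1)$. Under Conditions~\ref{C1}--\ref{C5},
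\[
\FDP(t_\alpha)\to\min\{\alpha,\lambda_0^*\}\quad\text{a.s.}
\]
In particular, $\FDP(t_\alpha)\le\alpha+o(1)$ a.s.
\end{theorem}

\section{Discussion}\label{sec-disc}

The proofs treat one realization of the data at a time, so dependence among the tests matters only through the stated conditions. They use the estimator only through \eqref{eq-est}. The conclusions therefore apply to any numerical solution in $\Theta_L$ whose likelihood is at least $\ell(\theta_0)$, whether or not it is a global maximizer. Theorem~\ref{thm-fdp} also shows that, when $\alpha\le\lambda_0^*$, the method is asymptotically exact. This agrees with the simulations of \citet{ZLJY}, in which the average FDP stays close to the nominal level.

Lemma~\ref{lem-fit} below bounds the error of the fitted mixture for every $p$. The passage from the mixture to its components uses compactness and gives no rate. A rate for the FDP would require a quantitative form of Condition~\ref{C4}.

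\appendix

\section{Technical Details of the Theorems and Examples}

\subsection{Notation and standard facts}\label{sec-notation}

For probability mass functions $P$ and $Q$ on a finite set, write
\[
H(P)=-\sum_hP(h)\log P(h),\qquad D(P\,\|\,Q)=\sum_hP(h)\log\frac{P(h)}{Q(h)},
\]
where terms with $P(h)=0$ vanish. For a c.d.f.\ $F$ on $\RR^K$ and $z\in\RR^K$, let $F[z]$ be the law on $\{0,1\}^K$ of
\[
\bigl(I(W_1\le z_1),\ldots,I(W_K\le z_K)\bigr),\qquad W\sim F.
\]
The first of the following facts is in \citet[Chapters~2 and~11]{CT}, and the others are in \citet[Chapter~2]{vdV}.

\begin{enumerate}[(i)]
\item $D(P\,\|\,Q)$ is jointly convex in $(P,Q)$, and $\|P-Q\|_1^2\le2D(P\,\|\,Q)$ (Pinsker's inequality).
\item (Helly) Every sequence of c.d.f.s on $\RR$ has a subsequence that converges to a nondecreasing, right-continuous $g:\RR\to[0,1]$ at each continuity point of $g$.
\item (Skorokhod) If c.d.f.s $F_n$ on $\RR^K$ converge weakly to a c.d.f.\ $F$, then some probability space carries $W_n\sim F_n$ and $W\sim F$ with $W_n\to W$ a.s.
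\item (P\'olya) Weak convergence of c.d.f.s to a continuous c.d.f.\ is uniform.
\item (Continuous mapping and Slutsky) If $W_n\to W$ in law, $T$ is continuous, and $T_n-T(W_n)\to0$ in probability, then $T_n\to T(W)$ in law.
\end{enumerate}

\subsection{Preliminaries}

\begin{lemma}\label{lem-fit}
If $\ell(\widehat\theta)\ge\ell(\theta_0)$, then each of the integrals
\[
\int\{F_{\widehat\theta}(z)-\FF(z)\}^2\,d\FF(z)\qquad\text{and}\qquad
\int\{F_{\widehat\theta}^{(k)}(z_k)-\FF^{(k)}(z_k)\}^2\,d\FF(z)
\]
is at most $2^{1+3K/2}\sqrt{\delta_p}$.
\end{lemma}

\begin{proof}
Grouping the inner sum in $\ell(\theta)$ by the value of $(I_{i,j,1},\ldots,I_{i,j,K})$ gives
\[
-p^{-2}\ell(\theta)=\int H(\FF[z])\,d\FF(z)+\int D(\FF[z]\,\|\,F_\theta[z])\,d\FF(z).
\]
The first term does not involve $\theta$. By Pinsker's inequality and $\ell(\widehat\theta)\ge\ell(\theta_0)$,
\begin{equation}\label{eq-pinsker}
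\int\bigl\|\FF[z]-F_{\widehat\theta}[z]\bigr\|_1^2\,d\FF(z)\le2\int D(\FF[z]\,\|\,F_{\theta_0}[z])\,d\FF(z).
\end{equation}
The left side dominates both integrals in the lemma, since $F(z)$ and $F^{(k)}(z_k)$ are the probabilities of $\{h=(1,\ldots,1)\}$ and $\{h_k=1\}$ under $F[z]$.

To bound the right side, fix $z$. Let $P_m=\FF_m[z]$, and let $Q_m$ be the product of the marginals of $P_m$. Then $\FF[z]=\sum_m(p_m/p)P_m$ and $F_{\theta_0}[z]=\sum_m(p_m/p)Q_m$, so by convexity
\begin{equation}\label{eq-entropy}
D(\FF[z]\,\|\,F_{\theta_0}[z])\le\max_mD(P_m\,\|\,Q_m)=\max_m\{H(Q_m)-H(P_m)\}.
\end{equation}
The equality holds because $\log Q_m(h)$ is a sum of functions of single coordinates of $h$, and hence has the same mean under $P_m$ as under $Q_m$.

Inclusion--exclusion gives $|P_m(h)-Q_m(h)|\le2^K\delta_p$ for each of the $2^K$ values of $h$. Also $|x\log x-y\log y|\le|x-y|^{1/2}$ on $[0,1]$, by the Cauchy--Schwarz inequality and $\int_0^1(1+\log u)^2\,du=1$. Thus the right side of \eqref{eq-entropy} is at most $2^K(2^K\delta_p)^{1/2}$, and \eqref{eq-pinsker} gives the result.
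\end{proof}

\begin{lemma}\label{lem-mono}
Let $F$ be a continuous c.d.f.\ on $\RR$, and let $g:\RR\to[0,1]$ be nondecreasing. If $g=F$ holds $F$-a.e., then it holds everywhere.
\end{lemma}

\begin{proof}
If $W\sim F$, then $g(W)=F(W)$ a.s., so $g(W)$ is uniform on $(0,1)$. For every $x$,
\[
F(x)\le P\{g(W)\le g(x)\}=g(x),\qquad 1-F(x)\le P\{g(W)\ge g(x)\}=1-g(x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm-cons}}

Fix a realization of the data for which Conditions~\ref{C1}--\ref{C4} hold. By Helly's theorem, every subsequence has a further subsequence along which $\widehat\lambda_0\to\lambda_0\in[0,1]$ and each $\widehat F_{m,k}$ converges to a function $g_{m,k}$ as in (ii). It suffices to show that necessarily $\lambda_0=\lambda_0^*$ and $g_{m,k}=F_{m,k}^*$. Indeed, the whole sequence then has these limits, the convergence of $\widehat F_{m,k}$ is uniform by \eqref{eq-limit} and P\'olya's theorem, and Conditions~\ref{C2} and~\ref{C3} give (a) and (b).

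Work along such a subsequence, and put $\lambda_1=1-\lambda_0$. Since $\FF\to F^*$ uniformly, an auxiliary probability space carries $W_p\sim\FF$ and $W^*\sim F^*$ with $W_p\to W^*$ a.s. The law of $W_k^*$ has no atoms, so $W_k^*$ is a.s.\ a continuity point of $g_{m,k}$. Enclosing it between nearby continuity points and using monotonicity, we get
\[
\widehat F_{m,k}(W_{p,k})\to g_{m,k}(W_k^*)\quad\text{a.s.}
\]
As $F^*$ and its marginals are continuous, we also have $\FF(W_p)\to F^*(W^*)$ and $\FF^{(k)}(W_{p,k})\to F^{*(k)}(W_k^*)$ a.s. The integrals in Lemma~\ref{lem-fit} are expectations over $W_p$, and they tend to zero by Condition~\ref{C1}. Bounded convergence therefore gives, almost surely,
\begin{equation}\label{eq-fit}
\sum_m\lambda_m\prod_kg_{m,k}(W_k^*)=F^*(W^*),\qquad
\sum_m\lambda_mg_{m,k}(W_k^*)=F^{*(k)}(W_k^*).
\end{equation}

By Lemma~\ref{lem-mono}, the second identity implies $\sum_m\lambda_mg_{m,k}=F^{*(k)}$ on $\RR$. Taking limits at $\pm\infty$ shows that $g_{m,k}$ is a c.d.f.\ whenever $\lambda_m>0$.

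Suppose that $\lambda_m=1$ for some $m$. Let $\theta\in\Theta$ have both components equal to $\prod_kg_{m,k}$, and a weight different from $\lambda_0^*$ and $\lambda_1^*$. By \eqref{eq-fit}, $F_\theta=F_{\theta^\dagger}=F^*$ holds $F^*$-a.e. One of $\theta$ and $\theta^\dagger$ lies in $\Theta_L$, which contradicts Condition~\ref{C4}.

Hence $0<\lambda_0<1$, and $\lambda_0$ and the $g_{m,k}$ form a parameter in $\Theta$. It lies in $\Theta_L$, because $\Theta_L$ is closed. The first identity in \eqref{eq-fit}, Condition~\ref{C4} and Lemma~\ref{lem-mono} now give $\lambda_0=\lambda_0^*$ and $g_{m,k}=F_{m,k}^*$ everywhere. \qed

\subsection{Proof of Theorem~\ref{thm-fdp}}

Fix a realization for which Conditions~\ref{C1}--\ref{C5} hold, and consider the continuous function
\[
T(z)=\med\{F_{0,1}^*(z_1),\ldots,F_{0,K}^*(z_K)\}.
\]
The median is uniformly continuous on $[0,1]^K$, so Theorem~\ref{thm-cons}(b) and Condition~\ref{C2} give $\max_i|\widehat M_i-T(Z_i)|\to0$. By (v), the empirical distribution of $\{\widehat M_i:i\in\HH_m\}$ converges weakly to the law of $T(W)$, where $W\sim F_m^*$.

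By \eqref{eq-limit}, the variables $F_{0,k}^*(W_k)$ are independent. For $m=0$ they are uniform, so $T(W)$ has c.d.f.\ $M$. For $m=1$, (v) shows that the law of $F_{0,k}^*(W_k)$ is the weak limit of $G_k$, namely $G_k^*$, so $T(W)$ has c.d.f.\ $G^*$. In this case the variables have no atoms in $(0,1]$, and hence neither does their median. P\'olya's theorem and Theorem~\ref{thm-cons}(a) give
\[
\eta_p:=\sup_t\bigl|V(t)/p-\widehat\lambda_0M(t)\bigr|\to0,
\]
and weak convergence at the point $s$ of Condition~\ref{C5} gives
\[
R(s)/p\to r:=\lambda_0^*M(s)+\lambda_1^*G^*(s)>0.
\]
Inequality \eqref{eq-signal} says that $\lambda_0^*M(s)/r<\alpha$. For large $p$ we therefore have $\widehat\FDP(s)<\alpha$, so that $t_\alpha\ge s$ and
\begin{equation}\label{eq-close}
\bigl|\FDP(t_\alpha)-\widehat\FDP(t_\alpha)\bigr|\le\frac{\eta_p}{R(s)/p}\to0.
\end{equation}
Since $M$ is continuous and $R$ is nondecreasing, the inequality $p\widehat\lambda_0M(t)\le\alpha\max\{R(t),1\}$ is preserved under increasing limits in $t$. Thus $\widehat\FDP(t_\alpha)\le\alpha$, and \eqref{eq-close} proves that $\FDP(t_\alpha)\le\alpha+o(1)$.

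For the exact limit, note that $\widehat\FDP(1)=\widehat\lambda_0$. If $\widehat\lambda_0\le\alpha$, then $t_\alpha=1$. Otherwise $t_\alpha<1$, and the right-continuous function $\widehat\FDP$ exceeds $\alpha$ on $(t_\alpha,1]$, so $\widehat\FDP(t_\alpha)=\alpha$. In both cases $\widehat\FDP(t_\alpha)=\min\{\alpha,\widehat\lambda_0\}$, which tends to $\min\{\alpha,\lambda_0^*\}$. \qed

\subsection{Proof of Examples~\ref{ex-id} and~\ref{ex-even}}

The examples explain the conditions. They are not used in the proofs of the theorems.

\subsubsection{Proof of Example~\ref{ex-id}}

We use the moment identities of latent class analysis \citep{LH}. Let $\theta\in\Theta_L$ satisfy $F_\theta=F^*$, $F^*$-a.e. The two c.d.f.s agree on a dense set, and hence everywhere by right-continuity. For $W\sim F^*$, put
\[
\xi_k=I(W_k\le z_k)-F^{*(k)}(z_k),\qquad d_k=F_{0,k}(z_k)-F_{1,k}(z_k).
\]
Conditioning on the mixture component shows that, for distinct $a,b,c$,
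\[
E(\xi_a\xi_b)=\lambda_0\lambda_1d_ad_b,\qquad
E(\xi_a\xi_b\xi_c)=\lambda_0\lambda_1(\lambda_1-\lambda_0)d_ad_bd_c.
\]
The same formulas hold for $\theta^*$. We can therefore fix three coordinates $a,b,c$, and arguments for them, at which the three pairwise moments are nonzero. Then
\[
\frac{\{E(\xi_a\xi_b\xi_c)\}^2}{E(\xi_a\xi_b)E(\xi_a\xi_c)E(\xi_b\xi_c)}
=\frac1{\lambda_0\lambda_1}-4=\frac1{\lambda_0^*\lambda_1^*}-4.
\]
As $\lambda_0\ge1/2$ and $\lambda_0^*>1/2$, this gives $\lambda_0=\lambda_0^*$. Now take any $k$ and $z_k$, and choose two of the three fixed coordinates, say $a$ and $b$, that differ from $k$. The value $d_k=E(\xi_a\xi_b\xi_k)/\{(\lambda_1-\lambda_0)E(\xi_a\xi_b)\}$ is the same for $\theta$ and $\theta^*$. So are $F_{0,k}(z_k)=F^{*(k)}(z_k)+\lambda_1d_k$ and $F_{1,k}(z_k)=F^{*(k)}(z_k)-\lambda_0d_k$. \qed

\subsubsection{Proof of Example~\ref{ex-even}}

Let $F_0^*(z)=\prod_k\Phi(z_k)$, where $\Phi$ is the standard normal c.d.f. Let $F_1^*$ be a product c.d.f.\ whose marginals differ from $\Phi$ and have densities in $[2^{-1/K},2^{1/K}]$ with respect to $d\Phi$. Then $2F_0^*-F_1^*$ is a c.d.f.

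Draw $n=\lfloor p/3\rfloor$ alternatives independently from $F_1^*$. Pair each alternative $Y$ with the null statistic $Y-p^{-1}(1,\ldots,1)^T$. Draw $p-2n-1$ further nulls independently from $2F_0^*-F_1^*$. Finally, add one null, $Z_1$, below all the other statistics in every coordinate. There are a.s.\ no ties.

By \citet{Kiefer}, the empirical c.d.f.\ of $n$ independent observations from a c.d.f.\ $F$ on $\RR^K$ is uniformly within $x$ of $F$, except with probability at most $C_Ke^{-nx^2}$. Since $F_1^*$ is Lipschitz, the Borel--Cantelli lemma gives $\sup_z|\FF_m(z)-F_m^*(z)|=O(p^{-2/5})$ a.s. Hence Conditions~\ref{C1}--\ref{C3} hold with $\delta_p=O(p^{-2/5})$ and $\lambda_0^*=2/3$, and Condition~\ref{C4} holds by Example~\ref{ex-id}.

By (iv) and (v), $G_k$ converges uniformly to $G_k^*=F_{1,k}^*\circ\Phi^{-1}$, which is Lipschitz and satisfies $G_k^*(t)\ge t/2$. Thus \eqref{eq-G} is at least $(t/2)^{15}$. An averaged median of at most $t$ forces $16$ of the $30$ values to be at most $2t$, so $M(t)=O(t^{16})$. For small $s$, therefore, \eqref{eq-signal} holds with \eqref{eq-G} in place of $G^*$.

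Put $\epsilon_k=F_{\widehat\theta}^{(k)}(Z_{1,k})$. At the observation of rank $j$ in coordinate $k$, the fitted marginal is at least $\epsilon_k$ and the empirical marginal equals $j/p$. Lemma~\ref{lem-fit} gives
\[
\frac13(\epsilon_k-1/p)_+^3\le\frac1p\sum_{j=1}^p(\epsilon_k-j/p)_+^2=O(p^{-1/5}).
\]
Since $\widehat\lambda_0\ge1/2$, we obtain $\widehat M_1\le2\max_k\epsilon_k=O(p^{-1/15})$. Then $\widehat\FDP(\widehat M_1)\le pM(\widehat M_1)\to0$, so $R(t_\alpha)\ge1$ for large $p$. By monotonicity, whenever an alternative is rejected, so is its paired null. Hence $\FDP(t_\alpha)\ge1/2$. \qed

\end{document}
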